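# A Short Proof of Differential Privacy for the Generalized Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's generalized Gaussian (GG) mechanism places Laplace and Gaussian noise in one family indexed by an order $p$. When the noise is truncated to the range of a bounded query, every order achieves pure $\epsilon$-differential privacy (DP) at an explicit scale. In this paper, we prove this theorem from one observation about signs and one bound on a derivative. The proof needs no binomial expansion, no estimate of a normalizing constant and no division of the privacy budget. It covers every real $p\ge1$, and it shows that Liu's scale already gives $\epsilon/2$-DP when $p\ge2$. For these orders the resulting scale is asymptotically optimal for scalar queries on long intervals. We also give short proofs of Liu's calibrations of the untruncated mechanism, including the Gaussian bound for $(\epsilon,\delta)$-probabilistic DP, and extend that bound to all orders.

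## 1 Introduction

Differential privacy (DP) limits how much one person's record can affect the distribution of a published statistic [1, 2]. It is usually achieved by adding noise, so a basic task is to prove that a given noise scale suffices. Liu [3] did this for noise with density proportional to $\exp\{-(|e|/b)^p\}$, with and without truncation. The truncated mechanism was revisited by Holohan et al. [4] for $p=1$ and by Chen and Hale [5] for $p=2$. Both reduce the scale through a closer study of the normalizing constant. The untruncated mechanism has been studied under approximate DP in [6, 7, 8, 9].

In this paper, we simplify the privacy analysis of [3]. That paper labels no statement a theorem. We take its main theorem to be the $\epsilon$-DP guarantee for the truncated GG mechanism of arbitrary order [3, Definition 5]. We also prove its three other principal calibration results [3, Claim 4, Corollary 7 and Lemma 10], and we assume nothing from [3].

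The earlier proofs of the main theorem and its special cases bound a ratio of kernels and a ratio of normalizing constants separately. We compare the privacy loss at two outputs, so that the constants cancel. This device belongs to the bounded-range analysis of the Exponential mechanism by Durfee and Rogers [10] and Dong, Durfee and Rogers [11]. Our contribution is to observe that, for GG noise, what remains is controlled by two slopes that lie in the same short interval. The whole proof is Appendix A.

Section 2 states the results for general $p$ and compares the proof with earlier ones. Section 3 treats $p=2$, Section 4 evaluates the bounds in two examples, and Section 5 describes their limits.

## 2 Generalized Gaussian Mechanism

### 2.1 differential privacy (DP)

Fix a symmetric relation of neighboring data sets and a query with values in $\mathbb R^r$. For an ordered pair of neighbors $(\mathbf x,\mathbf x')$, write $\mathbf s,\mathbf s'$ for the query results and $\mathbf d=\mathbf s-\mathbf s'$. Let $f,f'$ be the densities of the sanitized result $\mathbf s^*$ under $\mathbf x,\mathbf x'$. Here they are always positive and continuous on a common output set, which is $\mathbb R^r$ or a box. The privacy loss at an output $\mathbf y$ is
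$$L(\mathbf y)=\log\frac{f(\mathbf y)}{f'(\mathbf y)}.\tag{1}$$

Let $\epsilon>0$ and $0<\delta<1$. A mechanism satisfies $\epsilon$-DP if $\Pr(\mathbf s^*\in Q\mid\mathbf x)\le \exp(\epsilon)\Pr(\mathbf s^*\in Q\mid\mathbf x')$ for all ordered pairs of neighbors and all measurable $Q$. By continuity, this is equivalent to $L\le\epsilon$ everywhere for every ordered pair. Exchanging the two data sets then gives $|L|\le\epsilon$.

We use $(\epsilon,\delta)$-probabilistic DP (pDP) [12] in the same sense as [3]: for every ordered pair, $\Pr(|L(\mathbf s^*)|>\epsilon)\le\delta$ when $\mathbf s^*$ has density $f$.

### 2.2 $l_p$ global sensitivity

**Definition 1.** With suprema taken over neighbors, the $l_p$ global sensitivity (GS) of the query is $\Delta_p=\sup\|\mathbf d\|_p$, and the GS of its $k$th entry is $\Delta_{1,k}=\sup|d_k|$. If the query takes values in a box $B=\prod_{k=1}^r[c_{k0},c_{k1}]$ with widths $w_k=c_{k1}-c_{k0}>0$, its weighted GS is
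$$W_p=\sup\sum_{k=1}^r w_k^{p-1}|d_k|.$$

We assume $0<\Delta_p<\infty$ throughout. Directly from the definition,
$$W_1=\Delta_1,\qquad W_p\le\sum_{k=1}^r w_k^{p-1}\Delta_{1,k}.\tag{2}$$

### 2.3 generalized Gaussian distribution

For $b>0$ and real $p\ge1$, the distribution $\mathrm{GG}(\mu,b,p)$ has density
$$\frac{p}{2b\,\Gamma(1/p)}\exp\{-(|y-\mu|/b)^p\}.$$
It is Laplace when $p=1$, and Gaussian with variance $\sigma^2=b^2/2$ when $p=2$. The GG mechanism releases $\mathbf s^*=\mathbf s+\mathbf e$, where the $e_k$ are independent $\mathrm{GG}(0,b,p)$ variables. Its privacy loss is
$$L(\mathbf s+\mathbf e)=b^{-p}\left(\|\mathbf e+\mathbf d\|_p^p-\|\mathbf e\|_p^p\right).\tag{3}$$
A change of variables shows that $(|e_k|/b)^p$ has the $\mathrm{Gamma}(1/p,1)$ distribution.

### 2.4 GG mechanism of $\epsilon$-DP

**Claim 2** ([3, Claim 4]). If $p>1$, no scale $b$ gives the GG mechanism $\epsilon$-DP. If $p=1$, it satisfies $\epsilon$-DP exactly when $b\ge\Delta_1/\epsilon$.

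To see this, take $\mathbf d\ne\mathbf 0$ and put $\mathbf e=t\mathbf d$ with $t\ge0$ in Eqn (3). The loss is $((t+1)^p-t^p)\|\mathbf d\|_p^p/b^p$. For $p>1$ this is unbounded in $t$. For $p=1$ it equals $\|\mathbf d\|_1/b$, which is the maximum of $L$ by the triangle inequality. $\blacksquare$

The case $p=1$ is the Laplace mechanism of [1]. For $p>1$, the argument in [3] shows that an upper bound on the loss is unbounded. The divergence of the loss itself is recorded for $r=1$ in [9, Lemma 3.1].

### 2.5 truncated GG mechanism of $\epsilon$-DP

**Definition 3** ([3]). For a query with values in $B$, the truncated GG mechanism draws $\mathbf s^*$ from the density
$$f(\mathbf y)\propto\exp\{-\|\mathbf y-\mathbf s\|_p^p/b^p\},\qquad\mathbf y\in B.\tag{4}$$

**Theorem 4.** Let $p\ge1$ be real. Put $\kappa=2$ if $p<2$ and $\kappa=1$ if $p\ge2$. The truncated GG mechanism satisfies $\epsilon$-DP whenever
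$$b^p\ge\kappa\,p\,W_p/\epsilon.\tag{5}$$
In particular, for every integer $p\ge1$ it satisfies $\epsilon$-DP under the condition of [3, Definition 5],
$$b^p\ge\frac2\epsilon\left(\sum_{k=1}^r\sum_{j=1}^{p-1}\binom pj w_k^{p-j}\Delta_{1,k}^j+\Delta_p^p\right),\tag{6}$$
and for $p\ge2$ this condition gives $\epsilon/2$-DP.

Appendix A contains the proof. For $p\ge2$, the theorem says that only the terms with $j=1$ in Eqn (6) are needed, and that the factor 2 can be dropped. The next claim, proved in Appendix B, shows that the remaining constant cannot be lowered. It plays no part in the proof of the theorem.

**Claim 5.** Fix $p\ge2$, $\epsilon$ and $\Delta>0$. For each $w>\Delta$, take a scalar query with $B=[0,w]$ and GS $\Delta$ that has the values $w-\Delta$ and $w$ on some pair of neighbors. If the truncated GG mechanism satisfies $\epsilon$-DP at scale $b_w$, then
$$\liminf_{w\to\infty}\frac{b_w^p}{p\,W_p/\epsilon}\ge1.$$

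A count over $w$ records is such a query, with $\Delta=1$.

### 2.6 GG mechanism of $(\epsilon,\delta)$-pDP

Without truncation there is no normalizing constant to remove, and a slope bound is all that is needed. On $[0,\infty)$, the slope of $x^p$ at distance $t$ from $u$ is at most $p(u+t)^{p-1}$. Hence, if $0\le u\le\rho$, $v\ge0$ and $|v-u|\le a$, then
$$|v^p-u^p|\le\int_0^a p(\rho+t)^{p-1}\,dt=(\rho+a)^p-\rho^p.\tag{7}$$

**Corollary 6** ([3, Corollary 7]). For integer $p\ge2$, the GG mechanism satisfies $(\epsilon,\delta)$-pDP if
$$\Pr\left(\sum_{k=1}^r\sum_{j=1}^{p-1}\binom pj|e_k|^{p-j}\Delta_{1,k}^j+\Delta_p^p>b^p\epsilon\right)\le\delta.\tag{8}$$

Indeed, Eqn (7) applied to each coordinate of Eqn (3) gives $b^p|L|\le\sum_k\{(|e_k|+|d_k|)^p-|e_k|^p\}$. Expand the powers and use $|d_k|\le\Delta_{1,k}$ and $\sum_k|d_k|^p\le\Delta_p^p$. This bounds $b^p|L|$ by the random quantity in Eqn (8). $\blacksquare$

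This is a condensed form of the argument in [3], where Eqn (8) is solved by simulation for $p>2$. Applying Eqn (7) once to the whole norm gives an explicit scale instead (Appendix C).

**Lemma 7.** Let $p\ge1$ be real. Suppose that $\mathbf d$ has at most $m\le r$ nonzero entries for every pair of neighbors, and let $g$ be the $1-\delta$ quantile of $\mathrm{Gamma}(m/p,1)$. The GG mechanism satisfies $(\epsilon,\delta)$-pDP whenever
$$b\ge\frac{\Delta_p}{(g+\epsilon)^{1/p}-g^{1/p}}.\tag{9}$$

One may always take $m=r$. For a histogram under addition or removal of a record, $m=1$. Gamma-type tail bounds for GG noise were used by Ganesh and Zhao [6], and a related explicit scale for approximate DP appears in [9, Section 3.6].

### 2.7 Connection with the Exponential mechanism and earlier proofs

The proof of the main theorem in [3, Appendices B and C] has three stages. It expands $(e_k+d_k)^p$ and bounds the terms, then replaces the noise by the width of the box, and finally reserves half of the budget for the normalizing constants.

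A second route, also noted in [3], regards Eqn (4) as an Exponential mechanism [13] with utility $-\|\mathbf y-\mathbf s\|_p^p$. This requires a bound on the sensitivity of the utility. The comparison of normalizing constants and the halving of the budget then take place inside the cited theorem. A third route [4, 5] finds the worst ratio of normalizing constants for one particular order and leads to an implicit condition on $b$.

Appendix A never estimates these constants. Its first step is the known fact that a bound on the range of the privacy loss implies DP [10, Corollary 4.2; 11, Section 2.1], which we reprove in one sentence. Its second step bounds that range with a single derivative, for all orders and dimensions at once.

## 3 Gaussian Mechanism

Let $p=2$, $\sigma^2=b^2/2$ and $\mathbf w=(w_1,\dots,w_r)$. Theorem 4, Eqn (2) and the Cauchy–Schwarz inequality give the following.

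**Corollary 8.** The truncated Gaussian mechanism satisfies $\epsilon$-DP if $\sigma^2\ge W_2/\epsilon$. In particular, it does so if
$$\sigma^2\ge\epsilon^{-1}\min\left\{\sum_{k=1}^r w_k\Delta_{1,k},\ \|\mathbf w\|_2\Delta_2\right\}.\tag{10}$$

Chen and Hale [5, Theorems 2.4 and 3.4] prove $\epsilon$-DP under the condition
$$\sigma^2\ge\frac{(\|\mathbf w\|_2+\Delta_2/2)\,\Delta_2}{\epsilon-\log C(\sigma)},\tag{11}$$
where $C(\sigma)\ge1$ is a worst-case ratio of normalizing constants and the denominator is positive. Eqn (11) implies Eqn (10), so Appendix A proves their two theorems as well.

For the untruncated mechanism, let $\Phi$ be the standard normal distribution function and put $q=-\Phi^{-1}(\delta/2)>0$.

**Lemma 9** ([3, Lemma 10]). In every dimension, the Gaussian mechanism satisfies $(\epsilon,\delta)$-pDP whenever
$$\sigma\ge\frac{\Delta_2}{\sqrt{q^2+2\epsilon}-q}=\frac{\Delta_2}{2\epsilon}\left(\sqrt{q^2+2\epsilon}+q\right).\tag{12}$$

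The second expression is the one given in [3]. The first is Eqn (9) with $p=2$, $m=1$ and $g=q^2/2$. In that form the bound can be checked by substitution (Appendix D), with no quadratic inequality to solve and no separate case for $r>1$. The reduction to one normal variable is standard [2, 14, 15]. The one-sided analogue of Eqn (12) for approximate DP is due to Le Ny and Pappas [14]; see also [16].

## 4 Numerical Examples

Chen and Hale [5, Section 4] consider the box $[0,10]\times[1,9]$ with $\Delta_{1,1}=4$, $\Delta_{1,2}=2$ and $\Delta_2=2\sqrt5$. Here Eqn (6) requires $\sigma^2\ge132/\epsilon$, while Eqn (10) requires $\sigma^2\ge56/\epsilon$. The table lists the sufficient values of $\sigma^2$, with the middle row quoted from [5, Table 1].

| $\epsilon$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Liu, Eqn (6) | 1320 | 264 | 132 | 66 |
| Chen and Hale, Eqn (11) | 857.5 | 170.3 | 84.3 | 41.5 |
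| Corollary 8 | 560 | 112 | 56 | 28 |

The difference is larger when a record affects few entries. Take a histogram with 64 cells and counts in $[0,70]$, the dimensions of the mildew table in [3], and let neighbors differ by adding or removing a record. Then $W_2=70$, so $\sigma^2=70/\epsilon$ suffices for the truncated mechanism. Eqn (6) asks for $8961/\epsilon$.

## 5 Discussion

The main simplification is the proof of Theorem 4. The arguments in [3] for Corollary 6 and Lemma 9 were already elementary, and there we only remove computation.

Appendix A uses nothing about the output set except that it lies in $B$ and does not depend on the data. With sums in place of integrals, it therefore also covers GG weights on any fixed nonempty finite subset of $B$, such as its integer points.

We do not claim that $\kappa=2$ is optimal for $1\le p<2$; for scalar queries with $p=1$, a finer calibration is given in [4]. The pDP conditions are sufficient conditions only, and the optimal Gaussian scale for pDP is studied in [17]. We have not revisited the utility comparisons in [3], or its boundary inflated mechanism, for which it derives no complete calibration.

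## Appendix

### A Proof of Theorem 4

Fix an ordered pair of neighbors and $\mathbf y\in B$. Since $f$ and $f'$ both integrate to 1, there is a point $\mathbf z\in B$ with $L(\mathbf z)\le0$. The normalizing constants cancel in $L(\mathbf y)-L(\mathbf z)$, so with $h_k(t)=|t-y_k|^p-|t-z_k|^p$,
$$L(\mathbf y)\le L(\mathbf y)-L(\mathbf z)=b^{-p}\sum_{k=1}^r\{h_k(s_k')-h_k(s_k)\}.\tag{A.1}$$

Let $t\in(c_{k0},c_{k1})$ differ from $y_k$ and $z_k$, and put $\alpha=t-c_{k0}$ and $\beta=c_{k1}-t$. The derivatives in $t$ of $|t-y_k|^p$ and $|t-z_k|^p$ both lie in the interval $[-p\beta^{p-1},\,p\alpha^{p-1}]$. Therefore
$$|h_k'(t)|\le p\,(\alpha^{p-1}+\beta^{p-1})\le\kappa\,p\,w_k^{p-1}.\tag{A.2}$$
The last step holds because $\alpha/w_k$ and $\beta/w_k$ are positive with sum 1. Their $(p-1)$th powers thus sum to at most 2, and to at most 1 when $p\ge2$.

Since $h_k$ is continuous, integrating Eqn (A.2) between $s_k$ and $s_k'$ gives
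$$L(\mathbf y)\le\kappa\,p\,b^{-p}\sum_{k=1}^r w_k^{p-1}|d_k|\le\kappa\,p\,W_p/b^p,$$
which is at most $\epsilon$ under Eqn (5).

Finally, for $p=1$, Eqn (6) is Eqn (5). For integer $p\ge2$, the terms with $j=1$ in Eqn (6) sum to at least $pW_p$ by Eqn (2). Hence Eqn (6) implies Eqn (5) with $\epsilon/2$ in place of $\epsilon$. $\blacksquare$

### B Proof of Claim 5

Write $b=b_w$, $I(a)=\int_0^a\exp\{-(t/b)^p\}\,dt$ and $\eta=I(\Delta)/I(w)\le1$. For $s=w-\Delta$ and $s'=w$, the kernels in Eqn (4) have integrals $I(w-\Delta)+I(\Delta)\le(1+\eta)I(w)$ and $I(w)$, respectively. Hence
$$\epsilon\ge L(0)\ge\frac{w^p-(w-\Delta)^p}{b^p}-\log(1+\eta),$$
and so
$$b^p\ge\frac{p\,(w-\Delta)^{p-1}\Delta}{\epsilon+\eta}.\tag{B.1}$$
Because $\eta\le1$, this forces $b\to\infty$ as $w\to\infty$. Since $I(\Delta)\le\Delta$ and $I(w)\ge\exp(-1)\min\{b,w\}$, it follows that $\eta\to0$. Dividing Eqn (B.1) by $pW_p/\epsilon=p\,w^{p-1}\Delta/\epsilon$ gives the claim. $\blacksquare$

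### C Proof of Lemma 7

Fix a pair of neighbors and discard $r-m$ coordinates with $d_k=0$; they cancel in Eqn (3). On the remaining coordinates put $u=\|\mathbf e\|_p/b$ and $v=\|\mathbf e+\mathbf d\|_p/b$. Then $L=v^p-u^p$, and $|v-u|\le\Delta_p/b$ by the triangle inequality.

The variable $u^p$ is a sum of $m$ independent $\mathrm{Gamma}(1/p,1)$ variables, so $u\le g^{1/p}$ with probability $1-\delta$. On that event, Eqns (7) and (9) give
$$|L|\le(g^{1/p}+\Delta_p/b)^p-g\le\epsilon.\qquad\blacksquare$$

### D Proof of Lemma 9

If $\mathbf d=\mathbf 0$, the loss vanishes. Otherwise put $a=\|\mathbf d\|_2/\sigma$ and $Z=\langle\mathbf e,\mathbf d\rangle/(\sigma\|\mathbf d\|_2)$, which is standard normal. Eqn (3) reads $2L=2aZ+a^2$, and Eqn (12) gives $q+a\le\sqrt{q^2+2\epsilon}$. On the event $|Z|\le q$, which has probability $1-\delta$,
$$2|L|\le(q+a)^2-q^2\le2\epsilon.\qquad\blacksquare$$
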